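\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\alt}{alt}
\DeclareMathOperator{\sgn}{sgn}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\C{{\mathscr C}}
\def\e{\varepsilon}
\def\f{\varphi}

\begin{document}
\title{Sharp rates of sample complexity under fixed input distributions\\ for all classes of infinite VC dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We determine the sharp rates of sample complexity that are common to all concept classes of infinite VC dimension. Let $\f$ be completely monotone, with $\f(s)\to0$ and $s^2\abs{\f'(s)}\to\infty$. Then every such class has, under a suitable purely atomic distribution, sample complexity $(1+o(1))\f^{-1}(\e)$ at every confidence level. Up to asymptotic equivalence, no other rate has this property. For regular $\f$ we also find the second term. This sharpens a theorem of Pestov (2010), which needs a stronger shattering hypothesis and compares bounds at the accuracies $\e$ and $4\e$. We further disprove his ``sample complexity alternative'', and show that Sontag's network is learnable only under purely atomic distributions.
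\end{abstract}

\section{Introduction}

Our starting point is Problem 12.6 in Vidyasagar's book \cite{vidyasagar}. A class that can be learned under all distributions at once needs only $O(1/\e)$ examples to reach accuracy $\e$. The problem asks what else can happen when the input distribution is fixed, and why.

Exponential growth in $1/\e$ was exhibited by Benedek and Itai \cite{BI} and, for a neural network, by Hammer \cite{hammer}. Pestov \cite{pestov} considered any class that shatters all finite subsets of an infinite set. Given a non-decreasing $f(x)=\Omega(x)$ and a sequence $\e_k\downarrow0$, his main theorem provides a distribution under which accuracy $\e_k$ requires $\Omega(f(1/\e_k))$ examples. It is accompanied by an upper bound of the same order at accuracy $4\e_k$ (which needs a correction, see Remark \ref{r:corr}). For $f(x)=e^x$, bounds of this kind place the sample complexity at accuracy $\e$ only between $e^{1/\e}$ and $e^{4/\e}$.

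Later work includes results on arbitrarily slow learning curves \cite{BHMHY,HMT} and on arbitrarily large sample complexity under families of distributions \cite{LB}. Closest to our setting is the trichotomy of Hanneke, Moran and Thiessen \cite{HMT} for guarantees that depend on the distribution but not on the target: rates are exponential, linear, or arbitrarily slow. We claim no novelty for arbitrarily large lower bounds as such. Our concern is to attain a prescribed rate exactly. For one particular class, that of all subsets of $\N$, Hutter \cite{hutter} computed learning curves of the memorizing rule, and suggested that their variety persists for most infinite models.

Here we show that \emph{every} class of infinite VC dimension can imitate the class of all subsets of $\N$, with a discrepancy of order $1/n$ in the error after $n$ examples. This yields a complete description of the sharp rates shared by all such classes (Theorem \ref{th:main}). Among them are $\e^{-1}\log(1/\e)$, $\e^{-a}$ for $a>1$, $e^{1/\e}$, and rates exceeding any given function. For instance, every class of infinite VC dimension has a distribution under which its sample complexity at confidence $1-\delta$ equals
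\begin{equation}
\label{eq:power}
\e^{-a}+(z_\delta+o(1))\sqrt{a(1-2^{-2-1/a})}\;\e^{-(a+1)/2},
\end{equation}
where $z_\delta$ is the upper $\delta$-quantile of the standard normal law. The hypothesis on the class cannot be weakened. For rates $f$ with no regularity, we replace the factor $4$ by $1+\eta$ and obtain the right dependence on $\delta$ (Theorem \ref{th:rough}). Problems 1 and 2 of \cite{pestov} both receive negative answers.

The main difficulty is that a class of infinite VC dimension need not shatter two large sets at the same time. The costs of learning on different sets may add up, or only the largest may count, and a sharp estimate has to know which. We settle this by a Ramsey argument. The tools come first, and the rates are deduced in Section \ref{s:rates}.

\section{Missing mass and shattering}

\subsection{Sample complexity and Poisson sampling}

The domain $\Omega$ is a standard Borel space. Concepts are Borel sets, identified with their indicator functions, and the error of a hypothesis $h$ on a target $c$ is $\mu(h\triangle c)$. A learning rule knows $\C$, $\mu$, $\e$ and $\delta$. It may toss coins and may output any Borel set. (For deterministic rules with values in $\C$, see Remark \ref{r:cons}.) The \emph{sample complexity} $m(\e,\delta)$ is the least $n$ such that some rule, given $n$ examples, has error greater than $\e$ with probability at most $\delta$ on every target in $\C$. We call $g$ a \emph{sharp rate} of $\C$ under $\mu$ if, as $\e\to0$,
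\[g(\e)\to\infty,\qquad m(\e,\delta)/g(\e)\to1\quad\text{for all }\delta\in(0,1).\]

Let $F(n,\e)$ be the infimum, over rules using $n$ examples, of the worst-case probability of an error greater than $\e$. Define $\tilde F(s,\e)$ in the same way for a sample whose size $\Pi_s$ is Poisson with mean $s$. Discarding surplus examples gives
\begin{equation}
\label{eq:poisson}
\begin{aligned}
F(n,\e)&\le\tilde F(s,\e)+\P(\Pi_s>n),\\
\tilde F(s,\e)&\le F(n,\e)+\P(\Pi_s<n).
\end{aligned}
\end{equation}
In a Poisson sample, distinct atoms $x$ are missed independently, with probabilities $e^{-s\mu(x)}$.

\subsection{The class of all subsets of $\N$}

Let $p=(p_i)_{i\ge1}$ be a summable sequence of positive numbers. For $s>0$, take independent $0$--$1$ variables $\xi_i$ with means $q_i=\frac12e^{-sp_i}$, and put
\[W_s=\sum_ip_i\xi_i,\qquad \f_p(s)=\E W_s=\frac12\sum_ip_ie^{-sp_i}.\]
If $\mu$ is a distribution on $\N$ whose atoms have masses $p_i$, then for the class $2^\N$ of all subsets
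\begin{equation}
\label{eq:all}
\tilde F(s,\e)=\P(W_s>\e).
\end{equation}
Indeed, $W_s$ is the error of the \emph{guessing rule}, which repeats the labels it has seen and tosses a fair coin at every other atom. On a target with independent fair labels, every rule errs at the unseen atoms independently with probability $1/2$, so none does better.

Thus $W_s$ is a thinned missing mass. The following estimate is standard in the theory of infinite urn schemes, as are Poisson sampling and the normal approximation used later; see \cite{karlin,BBO,CZ}.

\begin{lemma}
\label{l:tail}
For $r,s>0$ and real $x$,
\begin{align*}
\P(W_s\ge x)&\le\exp\Big(-\int_r^s(x-\f_p(v))\,dv\Big)&&(r\le s),\\
\P(W_s\le x)&\le\exp\Big(-\int_s^r(\f_p(v)-x)\,dv\Big)&&(r\ge s).
\end{align*}
\end{lemma}

\begin{IEEEproof}
In both cases
\[\log\E e^{(s-r)W_s}\le\sum_iq_i(e^{(s-r)p_i}-1)=\int_r^s\f_p(v)\,dv,\]
and Markov's inequality applies.
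\end{IEEEproof}

By Bernstein's theorem, the completely monotone functions on $(0,\infty)$ that vanish at infinity are those of the form
\[\f(s)=\int_{(0,\infty)}e^{-s\lambda}\,d\nu(\lambda)\]
with $\nu$ a positive measure. We call such a function \emph{admissible} if $s^2\abs{\f'(s)}\to\infty$ as $s\to\infty$. It is then convex and strictly decreasing, and $s\f(s)\to\infty$.

\begin{lemma}
\label{l:discrete}
For every admissible $\f$ there is a positive summable sequence $p$ such that, as $s\to\infty$,
\[\f_p^{(j)}(s)=\f^{(j)}(s)+O(s^{-j-1}),\qquad j=0,1,2.\]
\end{lemma}

\begin{IEEEproof}
The part of $\nu$ on $(1,\infty)$ contributes $O(e^{-s})$ to each derivative. For $0<\lambda\le1$ put $T(\lambda)=2\int_{[\lambda,1]}v^{-1}d\nu(v)$. This function is non-increasing and left continuous, and $\int_0^1T=2\nu((0,1])<\infty$. It is unbounded, since otherwise the boundedness of $x^2e^{-x}$ on $\R_+$ would make $s^2\abs{\f'(s)}$ bounded for large $s$.

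Let $p_i=\max\{\lambda\colon T(\lambda)\ge i\}$. Exactly $\lfloor T(\lambda)\rfloor$ terms are at least $\lambda$, so $p$ is summable. For $G(\lambda)=\lambda^{j+1}e^{-s\lambda}$, Fubini's theorem gives
\[\sum_iG(p_i)-2\int_{(0,1]}\lambda^je^{-s\lambda}d\nu=\int_0^1G'\cdot(\lfloor T\rfloor-T).\]
The right side is at most $2\max G=O(s^{-j-1})$ in absolute value.
\end{IEEEproof}

\subsection{Two kinds of classes of infinite VC dimension}

A \emph{block sequence} is a sequence of pairwise disjoint, finite, linearly ordered sets whose sizes tend to infinity. A \emph{refinement} is a block sequence obtained from it by passing to a subsequence and shrinking the terms.

\begin{lemma}
\label{l:ramsey}
Fix a block sequence and $d\ge1$. Suppose that finitely many colours are used to colour

(a) all $d$-element subsets of blocks, or

(b) all pairs $(A,B)$ of such subsets in which the block of $A$ precedes the block of $B$.

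Then the colouring is constant on some refinement.
\end{lemma}

\begin{IEEEproof}
For (a), apply the finite Ramsey theorem in each block and pass to a subsequence with a common colour.

For (b), choose a block $X_1'$. Colour each $d$-subset $B$ of a later block by the list of colours of $(A,B)$, $A\subseteq X_1'$, and refine the later blocks by (a). Choose among them a block $X_2'$ of size at least $2$, and continue in the same way. We get a refinement $(X_i')$, with $\abs{X_i'}\ge i$, on which the colour of $(A,B)$ depends only on $A$. Now apply (a) once more.
\end{IEEEproof}

For an ordered set $X=\{x_1<\dots<x_r\}$, let $\alt_X(c)$ be the number of changes of symbol in the word $0,c(x_1),\dots,c(x_r)$. It cannot increase when $X$ shrinks. If $\alt_X(c)\ge2d$, then the labels contain $(10)^d$, and hence every binary word of length $d$, as a subsequence. Counting alternations along homogeneous sequences is an idea borrowed from model theory \cite{simon}.

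Say that $\C$ is \emph{$t$-tame} on a sequence of ordered sets if each $c\in\C$ has $\alt_X(c)\le t$ for all terms $X$ with at most one exception.

\begin{lemma}
\label{l:dich}
A class $\C$ of infinite VC dimension has at least one of the two properties below. In each, $(d_k)_{k\ge1}$ is an arbitrary sequence of positive integers, and the assertion is that there exist pairwise disjoint sets $Y_0=\{x_0\},Y_1,Y_2,\dots$, with $\abs{Y_k}=d_k$ for $k\ge1$, as described.

(I) For $k\ge1$, the set $Y_k\cup Y_{k+1}$ is shattered by a subfamily of $\C$ whose members agree on $Y_0\cup\dots\cup Y_{k-1}$.

(II) For $k\ge1$, the set $Y_k$ is shattered by a subfamily of $\C$ whose members agree on all $Y_l$, $l\ne k$. Moreover, the sets $Y_k$, $k\ge1$, can be ordered so that $\C$ is $t$-tame on them, for some $t$ depending only on $\C$.
\end{lemma}

\begin{IEEEproof}
Fix a point $x_0$ and a block sequence of shattered sets avoiding it. We choose the sets $Y_k$ recursively. At step $k$ we have at our disposal a refinement disjoint from $E=Y_0\cup\dots\cup Y_{k-1}$, inside which all further choices are made.

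\emph{Suppose $\C$ is not $t$-tame on any refinement, for any $t$.} Put $d=\max(d_k,d_{k+1})$. For $\kappa\in\{0,1\}^E$, let $\C_\kappa$ consist of the concepts whose restriction to $E$ is $\kappa$. Colour a pair $(A,B)$ of $d$-sets by recording, for each $\kappa$, which pairs of words $(c|_A,c|_B)$ occur with $c\in\C_\kappa$. By Lemma \ref{l:ramsey}(b), we may refine so that the colour is constant and all blocks have at least $d$ points.

If every $\C_\kappa$ omitted some pair of words, then no concept could have $2d$ or more alternations on two blocks, and $\C$ would be $2d$-tame. Hence one $\C_\kappa$ shatters all the sets $A\cup B$. Take $Y_k$ inside the first block and discard that block. The set $Y_{k+1}$ will lie in one of the remaining blocks, so $\C_\kappa$ shatters $Y_k\cup Y_{k+1}$. This proves (I).

\emph{Suppose $\C$ is $t$-tame on some refinement.} Start from that refinement. At step $k$ put $r=2^{\abs E+1}$, and choose a block $X$ with $\abs X\ge rd_k$ and a finite family $\mathscr D\subseteq\C$ shattering $X$. By Lemma \ref{l:ramsey}(a) with $d=1$, refine the later blocks so that each member of $\mathscr D$ is constant on their union. This constant and the restriction to $E$ divide $\mathscr D$ into $r$ subfamilies.

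Choose $r$ disjoint $d_k$-subsets of $X$. If, for every $l$, the $l$-th subfamily omitted a pattern on the $l$-th subset, then $\mathscr D$ would not shatter $X$. So some subfamily shatters its subset, which we take as $Y_k$. We go on with the refined later blocks. The sets $Y_k$ lie in distinct blocks, so tameness is inherited, and (II) holds.
\end{IEEEproof}

In case (II) we need to learn concepts with few alternations without losing a logarithm. On a finite ordered set $Y$ of atoms, the \emph{scanning rule} gives each point $y$ the label of the last sampled point $y'\le y$ of $Y$, and the label $0$ if there is none.

\begin{lemma}
\label{l:scan}
Take a Poisson sample of mean size $s$, and let $S$ be the set of sampled points of $Y$. For any target $c$ and $v\ge0$, the probability that $\alt_S(c)\le t$ and the scanning rule errs on a subset of $Y$ of mass greater than $(t+1)v$ is at most $(t+1)e^{-sv}$.
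\end{lemma}

\begin{IEEEproof}
Read $Y$ from left to right, starting with the guess $0$. A phase ends, and the guess flips, at the first sampled point whose label differs from the guess. Condition on everything read before a phase begins, and list in order the remaining points whose labels differ from the guess. The mistakes of the phase are the points of this list that precede its first sampled point. Their mass exceeds $v$ only if the shortest initial segment of the list with mass greater than $v$ is missed by the sample. This has probability at most $e^{-sv}$. If $\alt_S(c)\le t$, there are at most $t+1$ phases.
\end{IEEEproof}

\subsection{The transfer theorem}

We now show that \eqref{eq:all} can be reproduced, almost exactly, inside any class of infinite VC dimension. Write $\tau_i=\sum_{l\ge i}p_l$.

\begin{theorem}
\label{th:transfer}
Let $\C$ have infinite VC dimension, and let $p$ be a positive summable sequence. There are a purely atomic probability measure $\mu$, a constant $K$ and a function $\gamma(s)\to0$ such that, for all large $s$, all $\e>0$ and all $u\ge0$,
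\begin{align}
\tilde F(s,\e)&\ge\P(W_s>\e+1/s)-\gamma(s),\label{eq:low}\\
\tilde F(s,\e)&\le\P(W_s>\e-u/s)+Ke^{-u/K}.\label{eq:up}
\end{align}
Moreover, for all large $i$ there are two concepts in $\C$ whose $L^1(\mu)$-distance lies in $[\tau_i/2,\tau_i]$.
\end{theorem}

\begin{IEEEproof}
\emph{The measure.} Choose $a_1,s_1,a_2,s_2,\dots$, in this order, so that the integers $a_k$ and the reals $s_k$ strictly increase to infinity, $\tau_{a_1}\le1/4$, and
\[\sum_{i<a_k}e^{-s_kp_i/2}\le\frac1k,\qquad
\tau_{a_{k+1}}\le\min\Big(\frac1{ks_k},\frac{\tau_{a_k}}2\Big).\]
Let $I_k$ be the set of integers in $[a_k,a_{k+1})$, and let $J_k=I_k\cup I_{k+1}$.

Apply Lemma \ref{l:dich}. In case (I), take $d_k=\abs{I_k}$ and index the points of $Y_k$ by $I_k$. In case (II), take $d_k=\abs{J_k}$ and index the points of $Y_k$ by $J_k$. A point with index $i$ receives mass $p_i$. No index is used more than twice, so these masses total at most $1/2$. The remaining mass goes to $x_0$.

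Fix $s\in[s_k,s_{k+1})$ with $k\ge2$. Call an atom \emph{old} if it is $x_0$ or its index is less than $a_k$, and \emph{young} if its index is at least $a_{k+2}$. We have
\begin{equation}
\label{eq:oldyoung}
\sum_{i<a_k}e^{-sp_i/2}\le\frac1k,\qquad s\tau_{a_{k+2}}\le\frac1k.
\end{equation}
Put $Z=Y_k\cup Y_{k+1}$ in case (I), and $Z=Y_k$ in case (II). In both cases $Z$ is indexed bijectively by $J_k$. By Lemma \ref{l:dich}, there is a family $\mathscr D$ of $2^{\abs Z}$ concepts which shatters $Z$ and whose members agree at all atoms outside $Z$, except possibly at young ones in case (I).

\emph{Lower bound.} Draw the target uniformly from $\mathscr D$. Let $H$ be the event that no young atom is sampled. It is independent of the counts in $Z$, and $\P(H)\ge1-2/k$ by \eqref{eq:oldyoung}. On $H$, given the labelled sample and the coins of the rule, the labels of the unsampled points of $Z$ are independent and fair. Hence, given $H$, the error of any rule on $Z$ is distributed as $W'=\sum_{i\in J_k}p_i\xi_i$.

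By \eqref{eq:oldyoung}, $W_s\le W'+1/s$ with probability at least $1-1/k$. This gives \eqref{eq:low} with $\gamma(s)=3/k$.

\emph{Upper bound.} Let $M$ be the total mass of the unsampled old and young atoms. Since $e^{-y}(e^{y/2}-1)\le\min(e^{-y/2},y/2)$ for $y\ge0$, we obtain from \eqref{eq:oldyoung}
\[\log\E e^{sM/2}\le1+\frac2k+\frac1k\le3.\]
So $\P(M>u/(2s))\le e^{3-u/4}$.

In case (I), use the guessing rule. Its error is at most $M$ plus the error on $Z$, and the latter is stochastically dominated by $W_s$. This gives \eqref{eq:up}.

In case (II), all atoms outside $Y_{k-1}\cup Y_k\cup Y_{k+1}$ are old or young. On each of these three sets, use the scanning rule if the sampled labels there have at most $t$ alternations. Everywhere else use the guessing rule, with all coins tossed in advance.

The target $c$ has more than $t$ alternations on at most one of the three sets. That set is determined by $c$, and on the other two the scanning rule is certain to be used. Let $V$ be the error that the guessing rule would make on the exceptional set, with $V=0$ if there is none. The points of that set have distinct indices, so $V$ is stochastically dominated by $W_s$. The total error is at most $V+M$ plus the errors of the scanning rule on the sets where it is used. By Lemma \ref{l:scan}, it exceeds $\e$ with probability at most
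\[\P(W_s>\e-u/s)+e^{3-u/4}+3(t+1)e^{-u/(6t+6)}.\]
This gives \eqref{eq:up} again.

\emph{Pairs of concepts.} For $i\in I_k$, take two members of $\mathscr D$ that differ on $Z$ exactly at the indices in $[i,a_{k+2})$. Their distance is at least $\tau_i-\tau_{a_{k+2}}\ge\tau_i/2$. Off $Z$ they differ on mass at most $\tau_{a_{k+2}}$, so their distance is at most $\tau_i$.
\end{IEEEproof}

\subsection{Sontag's network}

The sigmoidal network of Sontag \cite{sontag} has infinite VC dimension. Its concepts are the sets $\{x\in\R\colon\cos wx>0\}$, $w\in\R$; the convention at the zeros of the cosine will not matter. The next result answers Problem 2 of \cite{pestov}. It also shows that the measure in Theorem \ref{th:transfer} must in general be purely atomic. The averaging in the proof is that of Wiener's lemma on continuous measures.

\begin{proposition}
\label{p:sontag}
Sontag's network is PAC learnable under $\mu$ if and only if $\mu$ is purely atomic.
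\end{proposition}

\begin{IEEEproof}
By \cite{BI}, learnability under $\mu$ is equivalent to total boundedness in $L^1(\mu)$, which is automatic for purely atomic $\mu$. Otherwise let $\nu$ be the normalized non-atomic part of $\mu$. It suffices to show that the class is not totally bounded in $L^1(\nu)$.

Put $S_w(x)=\sgn\cos wx$. By Fubini's theorem, $x/y$ is defined and irrational for $\nu\otimes\nu$-almost all $(x,y)$. For such pairs, equidistribution of the linear flow on the torus gives $T^{-1}\int_0^TS_w(x)S_w(y)\,dw\to0$. By dominated convergence, every bounded Borel function $g$ therefore satisfies
\[\frac1T\int_0^T\Big(\int S_wg\,d\nu\Big)^2dw\to0\qquad(T\to\infty).\]
A finite $1/4$-net would give $\pm1$-valued functions $g_1,\dots,g_r$ with $\max_j\int S_wg_j\,d\nu\ge1/2$ for all $w$. This contradicts the last limit.
\end{IEEEproof}

\section{The rates common to all classes}
\label{s:rates}

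\begin{theorem}
\label{th:main}
(a) Let $\f$ be admissible. A concept class has $\f^{-1}$ as a sharp rate under some purely atomic distribution if and only if its VC dimension is infinite.

(b) Suppose in addition that $\f''(s)=o(\abs{\f'(s)}^{3/2})$ as $s\to\infty$. Put $N=\f^{-1}(\e)$ and $\sigma^2(s)=\abs{\f'(s)}-\frac12\abs{\f'(2s)}$. Every class of infinite VC dimension has a purely atomic distribution under which, for each $\delta\in(0,1)$, as $\e\to0$,
\[m(\e,\delta)=N+(z_\delta+o(1))\frac{\sigma(N)}{\abs{\f'(N)}}.\]

(c) If $g$ is a sharp rate of $2^\N$ under some distribution, then $g\sim\f^{-1}$ for some admissible $\f$.

Consequently, $g$ is a sharp rate of every class of infinite VC dimension, each under a suitable distribution, if and only if $g\sim\f^{-1}$ with $\f$ admissible.
\end{theorem}

\begin{IEEEproof}
(a) A class of finite VC dimension $d$ can be learned with expected error $O(d/n)$ \cite{HLW}. Thus $m(\e,\delta)=O(1/\e)$ for fixed $\delta$, whereas $\e\f^{-1}(\e)\to\infty$.

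Now let the VC dimension be infinite. Take $p$ from Lemma \ref{l:discrete} and $\mu$ from Theorem \ref{th:transfer}. Put $N=\f^{-1}(\e)$, fix $\eta\in(0,1/2)$ and $u>0$, and let $\e\to0$. For $s=(1+\eta)N$, convexity of $\f$ and admissibility give
\[\int_N^s\Big(\e-\frac us-\f_p(v)\Big)dv\ge\frac{(\eta N)^2}2\abs{\f'(s)}-O(1)\to\infty.\]
By Lemma \ref{l:tail} and \eqref{eq:up}, $\limsup\tilde F(s,\e)\le Ke^{-u/K}$. As $u$ is arbitrary, $\tilde F(s,\e)\to0$. For $s=(1-\eta)N$ we have similarly
\[\int_s^N\Big(\f_p(v)-\e-\frac1s\Big)dv\ge\frac{(\eta N)^2}2\abs{\f'(N)}-O(1)\to\infty,\]
so $\tilde F(s,\e)\to1$ by Lemma \ref{l:tail} and \eqref{eq:low}. By \eqref{eq:poisson}, for each fixed $\delta$ the number $m(\e,\delta)$ eventually lies between $(1-2\eta)N$ and $(1+2\eta)N$.

(b) Keep the same $p$ and $\mu$, and put $w=\abs{\f'}^{-1/2}$. This function increases, and the extra hypothesis says that $w'\to0$. Also
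\[\sqrt s=o(w(s)),\qquad w(s)=o(s),\qquad 2^{-1/2}\le\sigma w\le1.\]
The first relation follows from $s\abs{\f'(s)}\le2\f(s/2)\to0$, and the second is admissibility.

Fix a real $z$ and let $s=N+z\sigma(N)/\abs{\f'(N)}$, so that $s-N=O(w(N))$. Uniformly for $v$ between $N$ and $s$, we have $w(v)\sim w(N)$ and $w(2v)\sim w(2N)$. Hence $\sigma(s)\sim\sigma(N)$ and $\f(s)=\e-(z+o(1))\sigma(N)$. Since $1/s=o(\sigma(N))$, Lemma \ref{l:discrete} yields
\begin{align*}
\E W_s&=\e-(z+o(1))\sigma(N),\\
\operatorname{Var}W_s&=\abs{\f_p'(s)}-\tfrac12\abs{\f_p'(2s)}\sim\sigma^2(N),\\
\sum_ip_i^3\,\E\abs{\xi_i-q_i}^3&\le\f_p''(s)=o(\sigma^3(N)).
\end{align*}
By Lyapunov's central limit theorem, $(W_s-\e)/\sigma(N)$ converges in law to a normal variable with mean $-z$ and variance $1$. Apply \eqref{eq:low} and \eqref{eq:up} with $u$ fixed, and then let $u\to\infty$. We get $\tilde F(s,\e)\to1-\Phi(z)$, where $\Phi$ is the standard normal distribution function.

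The fluctuations of $\Pi_s$ have order $\sqrt N$, which is negligible next to $\sigma(N)/\abs{\f'(N)}\asymp w(N)$. So \eqref{eq:poisson}, applied with values of $z$ on either side of the given one, shows that $F(\lceil s\rceil,\e)\to1-\Phi(z)$ as well. Taking $z$ just above and just below $z_\delta$ proves (b).

(c) The distribution has infinitely many atoms, since otherwise $m(\e,\delta)$ would stay bounded as $\e\to0$. Let $p$ list their masses. By \eqref{eq:all}, the inequalities \eqref{eq:low} and \eqref{eq:up} hold. So if $\f_p$ is admissible, the proof of (a) gives $g\sim\f_p^{-1}$, as required.

Suppose instead that $s_j^2\abs{\f_p'(s_j)}\le B$ along a sequence $s_j\to\infty$. Choose $\eta>0$ with $\eta\sqrt B\le1/20$. Let $q_i$ and $q_i'$ be the means of $\xi_i$ at $s_j$ and at $(1+\eta)s_j$. The relative entropy of the second product law with respect to the first is at most
\[\sum_i\frac{(q_i-q_i')^2}{q_i(1-q_i)}\le2\sum_iq_i(\eta s_jp_i)^2\le2\eta^2B.\]
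By Pinsker's inequality, the two laws are within $1/20$ in total variation.

The law of $W_s$ has no atoms. To see this, pick a subsequence of $p$ in which each term is at most a third of the previous one, so that its subsums are all distinct. Given the other $\xi_i$, any value of $W_s$ has probability at most the product of the numbers $1-q_i$ along the subsequence. This product is zero, because $q_i\to1/2$.

We can therefore choose $\e_j>0$ with $\P(W_{s_j}>\e_j)=1/4$. Markov's inequality gives $\e_j\le4\f_p(s_j)\to0$. By \eqref{eq:all},
\[\tilde F(s_j,\e_j)=1/4,\qquad\tilde F((1+\eta)s_j,\e_j)\ge1/5.\]
For large $j$, \eqref{eq:poisson} now gives $m(\e_j,1/3)\le(1+\eta/3)s_j$ and $m(\e_j,1/6)\ge(1+2\eta/3)s_j$. These two quantities cannot both be asymptotic to $g(\e_j)$.
\end{IEEEproof}

\begin{example}
For $a>1$, the function $\f(s)=s^{-1/a}$ satisfies the hypotheses of (b), which gives \eqref{eq:power}.

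There is no limit to the growth of $\f^{-1}$. Given a positive non-decreasing $f$, put $n_k=f(2^{k+1})$ and
\[\f(s)=s^{-1/2}+\sum_{k\ge1}2^{2-k}e^{-s/n_k}.\]
This function is admissible and $\f(n_k)>2^{-k}$. Hence $\f^{-1}(\e)\ge f(1/\e)$ for $\e\le1/2$.
\end{example}

In practice there is no need to check complete monotonicity.

\begin{corollary}
\label{c:regular}
Let $\psi$ be continuously differentiable and decrease to zero. Suppose that $-\psi'$ is regularly varying at infinity with index $-\beta$, $1\le\beta\le2$, and that $s^2\abs{\psi'(s)}\to\infty$. Then $\psi^{-1}$ is a sharp rate of every class of infinite VC dimension under some purely atomic distribution.
\end{corollary}

\begin{IEEEproof}
The integral
\[I(a)=\int_0^\infty\big(e^{-a/y}-\mathbf 1_{\{y>1\}}\big)y^{-\beta}\,dy\]
is continuous in $a>0$, tends to $+\infty$ as $a\to0$, and is negative for large $a$. Fix $a$ with $I(a)=0$. Let $\chi=-\psi'$ on a far enough half-line and $\chi=0$ elsewhere, and put
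\[\f(s)=\int_0^\infty e^{-as/v}\chi(v)\,dv.\]
This function is completely monotone and tends to zero. The range $s\le v\le2s$ shows that $\abs{\f'(s)}=\Omega(\chi(s))$, so $\f$ is admissible.

Potter's bounds \cite[Theorem 1.5.6]{BGT} give $\chi(sy)/\chi(s)=O(y^{-\beta}\max(y^{1/2},y^{-1/2}))$, uniformly for large $s$. Substituting $v=sy$ and using dominated convergence, we find
\[\frac{\f(s)-\psi(s)}{s\chi(s)}\to I(a)=0.\]
On the other hand, $\abs{\psi((1\pm\eta)s)-\psi(s)}\asymp s\chi(s)$ for fixed $\eta\in(0,1)$. Hence $\psi((1+\eta)s)<\f(s)<\psi((1-\eta)s)$ for large $s$. This means that $\f^{-1}\sim\psi^{-1}$.
\end{IEEEproof}

Taking $\psi=1/f^{-1}$, we obtain $m(\e,\delta)\sim f(1/\e)$ when $f(x)$ is any positive multiple of $x\log\log x$, $x\log x$, $x^a$ with $a>1$, $e^x$, or $e^{e^x}$. In particular, Sontag's network has all these sharp rates.

We turn to functions with no regularity. For a positive non-decreasing $f$ on $[1,\infty)$, put
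\[f^*(x)=\sup_{1\le y\le x}f(y)\big(1+\log(x/y)\big).\]
Always $f^*(x)\le f(x)(1+\log x)$, and $f^*=f$ whenever $f(x)/x$ is non-decreasing.

\begin{theorem}
\label{th:rough}
Let $\C$ have infinite VC dimension, let $f$ be non-decreasing with $f(x)\ge bx$ for some $b>0$, and let $\eta>0$. There are a purely atomic distribution and a constant $K_1$ such that, for all small $\e$ and all $\delta\le1/4$,
\begin{align*}
m(\e,\delta)&\ge\max\Big(f(1/\e),\ \frac{\log(1/\delta)}{K_1\e}\Big),\\
m((1+\eta)\e,\delta)&\le K_1\Big(f^*(1/\e)+\frac{\log(1/\delta)}\e\Big).
\end{align*}
\end{theorem}

\begin{IEEEproof}
Let $\theta^6=1+\eta$, $\e_j=\theta^{-j}$ and $f_j=f(\theta^j)$. We build $p$ from consecutive groups, numbered by $j\ge1$. Group $j$ has total mass $w_j=2(\e_{j-3}-\e_{j-2})$, divided into $\lceil Af_jw_j\rceil$ equal terms $\lambda_j$. Here $A$ is a large constant depending on $b$ and $\theta$. Since $f_j\e_j\ge b$, we may assume $Af_jw_j\ge1$, so that
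\[\frac1{2Af_j}\le\lambda_j\le\frac1{Af_j},\quad
\f_p(v)=\sum_j(\e_{j-3}-\e_{j-2})e^{-v\lambda_j}.\]
Take $\mu$ from Theorem \ref{th:transfer}, and let $\e_{k+1}<\e\le\e_k$.

\emph{Lower bounds.} Put $s=\frac12Af_{k+1}\log\theta$. For $v\le2s$, the groups $j>k$ alone give $\f_p(v)\ge\e_{k-2}/\theta=\theta\e_k$. By Lemma \ref{l:tail} with $r=2s$,
\[\P(W_s\le\e+1/s)\le\exp\big(1-s(\theta-1)\e_k\big).\]
For large $A$ this is at most $1/4$, and also $s/2\ge f_{k+1}\ge f(1/\e)$. By \eqref{eq:low} and \eqref{eq:poisson}, $F(\lfloor s/2\rfloor,\e)>1/4$ for small $\e$. Thus $m(\e,\delta)\ge f(1/\e)$.

Every number $2\e_j$, $j\ge0$, is a tail sum $\tau_i$, so some $\tau_i$ lies in $(4\e,4\theta\e]$. Theorem \ref{th:transfer} then provides two concepts at a distance in $(2\e,4\theta\e]$. No hypothesis is within $\e$ of both, and $n$ examples fail to tell them apart with probability at least $(1-4\theta\e)^n$. So a successful rule needs $\frac12(1-4\theta\e)^n\le\delta$, which gives the second lower bound.

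\emph{Upper bound.} Put $r=2ABf^*(1/\e)$, with $B$ large. For $j\le k$ we have $r\lambda_j\ge B+B(k-j)\log\theta$. The groups $j\le k$ thus contribute to $\f_p(r)$ at most
\[\e_{k-3}\,e^{-B}\sum_{l\ge0}\theta^{(1-B)l}\le\e_{k-3}-\e_{k-2},\]
if $B$ is large in terms of $\theta$. The other groups contribute at most $\e_{k-2}$. Hence $\f_p(r)\le\e_{k-3}<\theta^4\e$.

For $L>0$, let $s=r+L/\e$ and $u=(\theta-1)L$. Then $\theta^6\e-u/s\ge\theta^5\e$. By \eqref{eq:up} and Lemma \ref{l:tail},
\[\tilde F(s,\theta^6\e)\le e^{-u}+Ke^{-u/K}.\]
Take for $L$ a large multiple of $\log(1/\delta)$. Apply \eqref{eq:poisson} with $n=\lceil2s\rceil$, using $\P(\Pi_s>2s)\le e^{-s/3}$. This gives $F(n,\theta^6\e)<\delta$.
\end{IEEEproof}

\begin{remark}
\label{r:cons}
The error of a consistent rule is at most the missing mass of $\mu$. Lemma \ref{l:tail} applies to the missing mass with the same proof, with $\f_p(v)$ replaced by a function at most $4\f_p(v)+e^{-v/2}$. In case (I) the factor is $2$ instead of $4$. So the upper bound of Theorem \ref{th:rough} holds for \emph{every} consistent rule, including deterministic rules with values in $\C$, at accuracy $4(1+\eta)\e$, and at accuracy $2(1+\eta)\e$ in case (I). The classes considered in \cite{pestov} all have property (I).
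\end{remark}

\begin{remark}
\label{r:corr}
The upper bound in \cite{pestov} is stated as $O(f(1/\e_k)+\log(1/\delta))$, while the argument given there yields this quantity multiplied by $\e_k^{-2}$. Theorem \ref{th:rough} improves on the latter bound for every $f$. The former fails for $2^\N$, for two reasons.

First, a distribution of infinite support has sets of arbitrarily small positive measure. The two-concept argument above then shows that the coefficient of $\log(1/\delta)$ is unbounded as $\e\to0$.

Second, $f^*$ cannot always be replaced by $f$, even for $\delta=1/4$. Suppose that, for a sequence of values $\e\to0$, the function $f$ equals a constant $R\ge e^{1/\e}$ on $[1/\e,e^{1/\e}]$, and that $m(\e,1/4)\ge bR$. By \eqref{eq:poisson}, \eqref{eq:all} and Markov's inequality, $\f_p(bR/2)\ge\e/5$ for small $\e$. Jensen's inequality gives $2\f_p(Ls)\ge(2\f_p(s))^L$ for $L\ge1$. Hence, for any fixed $B\ge b$, the value $\f_p(2BR)$ is at least a fixed power of $\e$. Lemma \ref{l:tail} then gives $\P(W_{BR}\le4e^{-1/\e})\to0$. Therefore $m(4e^{-1/\e},1/4)/R\to\infty$.
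\end{remark}

Finally we consider the \emph{sample complexity alternative} conjectured in \cite{pestov}. It states that, for any family $\mathcal P$ of distributions, either all classes learnable under $\mathcal P$ have sample complexity $O(1/\e)$, or there are learnable classes with arbitrarily fast growing sample complexity. (Under a family, the rule is not told the distribution.)

\begin{proposition}
\label{p:conj}
The alternative is false. There is a family $\mathcal P$ under which, for fixed $\delta<1/2$, every learnable class has sample complexity $O(\e^{-2})$, and some learnable class has sample complexity $\Omega(\e^{-2})$. It can be chosen to consist of a single distribution, or else of non-atomic distributions only.
\end{proposition}

\begin{IEEEproof}
Let $p_k=6/(\pi k)^2$. Then $\f_p(s)\asymp s^{-1/2}$ and $s^2\abs{\f_p'(s)}\asymp s^{1/2}$. Under the single distribution $p$ on $\N$, the class $2^\N$ has sharp rate $\f_p^{-1}(\e)\asymp\e^{-2}$, by \eqref{eq:all} and the proof of Theorem \ref{th:main}(a). Every other class is a subclass of it.

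For the second example let $\Omega=\N\times[0,1]$. Let $\mathcal P$ consist of all distributions that are absolutely continuous on each fibre $\{k\}\times[0,1]$ and whose fibre masses are a permutation of $p$.

Let $\C$ be learnable under $\mathcal P$. Choose a countable $\C_0\subseteq\C$ such that every concept is an almost everywhere limit of a sequence in $\C_0$. Delete from each fibre all Lebesgue-null finite intersections of members of $\C_0$ and their complements; together they form a null set. If $\C_0$ shatters $d$ of the remaining points of a fibre, then it shatters $d$ disjoint sets of positive measure in that fibre. Some distribution in $\mathcal P$ gives each of these sets mass $p_1/d$. Under it, at most $d/2$ examples leave expected error at least $p_1/4$ on some target. Hence $d\le2m(p_1/10,p_1/10)$, a bound that does not depend on the fibre.

On each fibre, output the first member of $\C_0$ consistent with the examples in that fibre; almost surely there is one. The bound for consistent rules on VC classes \cite{BEHW} shows that $l$ examples in a fibre leave expected relative error $O(\log(l+2)/(l+1))$, which is $O((l+1)^{-3/4})$. For $l$ binomial with parameters $n$ and $p_k$, we have $\E(l+1)^{-1}\le1/(np_k)$. By Jensen's inequality, the total expected error is
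\[O\Big(\sum_kp_k\min\big(1,(np_k)^{-3/4}\big)\Big)=O(n^{-1/2}).\]
Markov's inequality gives $m(\e,\delta)=O(\e^{-2})$.

The class of all unions of fibres is learnable under $\mathcal P$, by memorizing. Give the fibres independent fair labels. Flipping the labels of all unseen fibres shows that any rule errs on at least half of their total mass with probability at least $1/2$. In a Poisson sample this mass stochastically dominates $W_s$. By Lemma \ref{l:tail}, $W_s>\frac12\f_p(2s)\asymp s^{-1/2}$ with probability tending to one. Together with \eqref{eq:poisson}, this gives $m(\e,\delta)=\Omega(\e^{-2})$.
\end{IEEEproof}

The first example also shows that the corollary in \cite{pestov} on arbitrary distributions of infinite support cannot hold for purely atomic ones.

\section{Conclusion}

In the setting of Vidyasagar's problem, infinite VC dimension is exactly what is needed to attain prescribed superlinear rates under a fixed distribution. The class of all subsets of $\N$ has the fewest sharp rates among classes of infinite VC dimension: each of its sharp rates belongs to all the others, and its sharp rates are the inverses of admissible functions, up to asymptotic equivalence. We leave three questions open.

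{\em Problem 1.} Does Theorem \ref{th:main} remain true for rules that must output a member of $\C$? Our rules need not do so, and Remark \ref{r:cons} loses a constant factor in the accuracy.

{\em Problem 2.} Does Sontag's network have a sharp rate that is not asymptotic to the inverse of an admissible function? By Proposition \ref{p:sontag}, only purely atomic distributions need to be considered.

{\em Problem 3.} For which families $\mathcal P$ is there a single function of $\e$ that bounds, up to constant factors, the sample complexity of all classes learnable under $\mathcal P$?

\end{document}
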